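# Causes and Explanations in the Structural-Model Approach: Tractable Cases of Unbounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Eiter and Lukasiewicz showed that Halpern and Pearl's causes and explanations can be decided in polynomial time when domains are bounded and the causal graph comes with a chain decomposition of bounded width. In this paper, we prove that a global width bound is not needed. Every causal model has a canonical partition into *blocks*, and it suffices that each block separately has bounded treewidth. This strictly extends the earlier theorem and covers models of unbounded treewidth. In particular, all actual causes in a binary layered model of any width can be found in linear time. With three values per variable, the layered case is already $\Sigma_2^P$-complete.

## 1 INTRODUCTION

Diagnosis and explanation require us to say which events brought about an observed outcome. Halpern and Pearl [8] formalized this question in terms of structural equations. Their basic notion is that of a weak cause. Deciding it is $\Sigma_2^P$-complete in general and NP-complete in binary models [6]. We use their original definition throughout; see [1, 12] for complexity results and algorithms for later variants.

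The first nontrivial tractable cases are due to Eiter and Lukasiewicz [5]. Their main theorem [5, Theorem 5.2] assumes bounded domains and a given decomposition of the relevant part of the causal graph into a chain of pieces of bounded size. Its principal application is to layered graphs with layers of bounded size. They asked how decompositions can be computed, and for further classes in which this is easy. Hopkins [9] showed that minimizing the width of a decomposition is NP-hard.

Later work treats special kinds of models. Meliou et al. [10] prove, for the related notion of functional cause, transitivity across a variable that separates its ancestors from its descendants, and deduce tractability on trees. Caltais et al. [3] describe the causes in AND/OR fault trees by paths, with a side condition on shared inputs. This is the closest precedent for our Theorem 5.1, which allows arbitrary Boolean equations. Other sufficient conditions for transitivity are given by Halpern [7].

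The following example lies outside the scope of these tractability results.

**Example 1.1** *(spreading fire)* A forest is divided into $m\times m$ plots. Whether a plot burns is an arbitrary Boolean function of whether its northern and western neighbors burn. We ask whether the fire in the northwest corner caused the fire in the southeast corner. The causal graph is layered by its diagonals, and every variable lies on a path between the two corners. The graph has treewidth $m$, so it has neither a chain decomposition nor a tree decomposition of bounded width. Nevertheless, the question can be answered in time $O(m^2)$. □

The reason is that two paths which separate and meet again are harmless, unless they separate at a non-binary variable or one of them is a single arrow. This leads to the following contributions:

- We define the *blocks* and the *block width* of a causal model. Block width is bounded under the hypotheses of [5], never exceeds the treewidth of the moral graph, and is $0$ for all binary layered models (Section 3).

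- We characterize weak causes in every recursive model by chains of local tests, which pass from one block to the next through a single variable. Hence causes are tractable for bounded domains and bounded block width, with no decomposition in the input. The results of [5] on explanations extend as well (Section 4).

- We remove the width bound from the theorem on layered graphs [5, Theorem 6.4] for binary models. For monotone models and events, we remove both the width bound and the domain bound (Section 5).

- We show that both kinds of harmful paths matter. Layered models are $\Sigma_2^P$-complete with three values, and binary layered models become NP-complete when one arrow is added (Section 6).

The longer proofs are collected in the appendices.

## 2 PRELIMINARIES

Each variable $A$ has a finite domain $D(A)$ with at least two values, and is *binary* if it has exactly two. For a set $X$ of variables, $D(X)$ is the set of assignments to $X$. We write $x|X'$ for a restriction and $xy$ for the union of assignments to disjoint sets. All paths are directed.

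### 2.1 CAUSAL MODELS

A *causal model* $M=(U,V,F)$ has exogenous variables $U$, endogenous variables $V$, and for each $A\in V$ a function $F_A$ that computes $A$ from its parents. The graph $G$ on $V$ has an arrow to each variable from each of its endogenous parents. We assume that $M$ is *recursive*, that is, $G$ is acyclic, and we fix a topological order $\prec$.

A *context* $u\in D(U)$ determines the *actual values* $a=V(u)$. We write $B_s(u)$ for the value of $B$ when the equations of the variables assigned by $s$ are replaced by these constants. Once $u$ is fixed, we substitute it into the equations and drop it from the notation, and "parent" means endogenous parent.

An *event* $\phi$ is a Boolean combination of statements $A=t$. We write $\phi(u)$ and $\phi_s(u)$ for its truth without and with the intervention $s$.

For computation, equations are given as tables over their parents, for each context under consideration, and $\phi$ is given as a truth table. We denote the total input size by $n$ and the largest endogenous domain size by $d$. If $d$, the in-degrees, and the number of variables in $\phi$ are bounded, as in [5, Theorem 5.2], then these tables can be obtained in polynomial time from polynomial-time computable equations.

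### 2.2 WEAK AND ACTUAL CAUSES

For $X\subseteq V$ and $x\in D(X)$, we call $X=x$ a *weak cause* of $\phi$ under $u$ if:

**AC1.** $X(u)=x$ and $\phi(u)$.

**AC2.** There are $W\subseteq V\setminus X$, $w\in D(W)$, and $\bar x\in D(X)$ such that $\neg\phi_{\bar xw}(u)$, while $\phi_{xw\hat z}(u)$ for every $\hat Z\subseteq V\setminus(X\cup W)$.

Here and below, $\hat z=a|\hat Z$. We say that the variables of $W$ are *fixed* and those of $\hat Z$ are *reset*. An *actual cause* is a weak cause for which $X$ is inclusion-minimal.

**Theorem 2.1 (see [6])** *The actual causes are exactly the weak causes with $|X|=1$. Deciding weak cause is in $\Sigma_2^P$, and in NP for binary models.*

We may assume that $\phi$ has the form $Y\in Q$, where $Y\in V\setminus X$ and $Q\subsetneq D(Y)$. If it does not, we add a binary variable $Y$ that computes the truth value of $\phi$ from the variables of $\phi$, and take $Q=\{1\}$. This preserves weak causes: $Y$ cannot be fixed in AC2, and by AC1 resetting it is harmless. *All graph notions below refer to the model after this step.*

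### 2.3 EXPLANATIONS

Let $\mathcal C$ be an explicitly listed set of contexts. Then $X=x$ is an *explanation* of $\phi$ relative to $\mathcal C$ if:

**EX1.** $\phi(u)$ for all $u\in\mathcal C$.

**EX2.** $X=x$ is a weak cause of $\phi$ under each $u\in\mathcal C$ with $X(u)=x$.

**EX3.** For each $X'\subsetneq X$, there is $u\in\mathcal C$ with $X'(u)=x|X'$ under which $X'=x|X'$ is not a weak cause of $\phi$.

**EX4.** $X(u)=x$ holds for some, but not all, $u\in\mathcal C$.

Assume EX1, and let $\Pr$ be a listed distribution on $\mathcal C$ with $\Pr(X=x)>0$. If there is a largest $\mathcal C^*\subseteq\mathcal C$ relative to which $X=x$ is an explanation, then $\Pr(\mathcal C^*\mid X=x)$ is the *explanatory power* of $X=x$. We call $X=x$ a *partial* (resp., *$\alpha$-partial*) *explanation* if this power is defined and positive (resp., at least $\alpha$).

## 3 BLOCKS

In this section, we define blocks and compare them with chain decompositions.

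### 3.1 BLOCK WIDTH

An arrow $C\to E$ is a *shortcut* if $G$ also has a longer path from $C$ to $E$. A pair $(C,E)$ is *critical* if one of the following holds:

**B1.** $C\to E$ is a shortcut.

**B2.** $C$ is not binary, and there are two distinct, internally disjoint paths from $C$ to $E$.

The *span* of $(C,E)$ consists of all variables other than $C$ that lie on a path from $C$ to $E$. The *blocks* are the classes of the finest partition of $V$ in which the span of every critical pair lies within one class. We write $[A]$ for the block of $A$.

The *family* of a variable consists of the variable and its parents. For $K\subseteq V$, let $H_K$ be the undirected graph formed by putting a clique on the family of each member of $K$. Thus $H_V$ is the moral graph. The *block width* of the model is the largest treewidth of $H_K$ over all blocks $K$ with $|K|\ge2$. It is $0$ if all blocks are singletons.

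**Proposition 3.1** *The blocks are computable in polynomial time. The block width is at most the treewidth of the moral graph.*

**Proof.** Test B1 by reachability and B2 by a maximum flow computation. Compute the spans by reachability and merge those that overlap. For the second claim, each $H_K$ is a subgraph of $H_V$. □

### 3.2 COMPARISON WITH DECOMPOSABLE GRAPHS

The results of [5] first pass to a *reduced model*. It is computable in polynomial time and has the same weak causes $X'=x'$ for all $X'\subseteq X$ [5, Theorem 3.4 and Proposition 3.5].

A *decomposition* of its graph is an ordered partition $(T^0,\dots,T^m)$, with subsets $S^i\subseteq T^i$, whose defining conditions D3–D6 imply the following:

- The variables of $\phi$ lie in $T^0$, and $X\subseteq S^m$.
- An arrow between $T^i$ and $T^j$, where $i<j$, has an end in $S^i$.
- The children of $S^i$ lie in $T^i\cup T^{i-1}$, and its parents lie in $T^{i+1}$.

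Here $T^{-1}=T^{m+1}=\emptyset$. The *width* of the decomposition is $\max_i|T^i|$. (In the conference version of [5], the bound is printed only for $i\geq1$. It must include $i=0$, since otherwise the one-part decomposition would qualify.)

**Proposition 3.2** *If the reduced model has a decomposition of width $l$, then its moral graph has treewidth at most $2l-1$. In particular, its block width is at most $2l-1$.*

**Proof.** A variable in $T^i\setminus S^i$ has no parent in a later part. A parent in an earlier part $T^j$ would lie in $S^j$, which has no children in $T^i$. Hence the family of every variable in $T^i$ lies in $T^i\cup T^{i+1}$. These sets form a path decomposition of the moral graph. If $Y$ was added for $\phi$, prepend the bag $T^0\cup\{Y\}$. □

There is no converse. Example 1.1 has block width $0$, while each of its decompositions has width at least $(m+1)/2$. The next result gives such examples with non-binary variables and shortcuts.

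**Proposition 3.3** *Let $V$ be partitioned into modules such that all arrows leaving a module start at the same binary variable. Suppose that contracting the modules gives an acyclic graph without shortcuts. Then each block lies within a module.*

**Proof.** Let $(C,E)$ be critical. If $C$ and $E$ share a module, acyclicity keeps the span in that module. Otherwise, every path from $C$ to $E$ contains the exit variable of the module of $C$. Since two of these paths are internally disjoint, $C$ is that variable. Thus $C$ is binary, and $C\to E$ is an arrow. The contracted graph has no shortcut, so the span lies in the module of $E$. □

Thus, for bounded in-degree, arbitrary modules of bounded size with one binary output can be wired into layers of any width, and the block width remains bounded.

## 4 CAUSAL MODELS OF BOUNDED BLOCK WIDTH

We now characterize weak causes in terms of blocks and derive our main result.

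### 4.1 CAUSES

Fix $M$, $u$, $X$, and $x=a|X$. As in [5], we propagate sets of admissible values between the effect and the cause. There, these are sets of joint values of a whole cut of the graph. Here, they are sets of values of one variable, which need not separate the cause from the effect.

A *target* is a pair $(B,Q)$ with $B\in V\setminus X$ and $a(B)\in Q\subsetneq D(B)$. A *witness* for it is a triple $(Z,w,\bar x)$, where $Z\subseteq V\setminus X$, $w\in D(V\setminus(X\cup Z))$, and $\bar x\in D(X)$, such that:

**W1.** $B_{\bar xw}\notin Q$.

**W2.** $B_{xw\hat z}\in Q$ for all $\hat Z\subseteq Z$.

So AC2 holds for the event $B\in Q$ iff $(B,Q)$ has a witness. A target is *initial* if it has a witness with $Z\subseteq[B]$.

Two targets form a *link* $(A,P)\Rightarrow(B,Q)$ if $[A]\ne[B]$ and, for each $p\in D(A)\setminus P$, there are $Z\subseteq[B]\setminus X$ and $w\in D(V\setminus(X\cup Z\cup\{A\}))$ such that:

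**L1.** $B_{xpw}\notin Q$.

**L2.** $B_{xtw\hat z}\in Q$ for all $t\in P$ and $\hat Z\subseteq Z$.

Both notions involve only the equations of the block $[B]$. The following characterization holds for every recursive model. It is proved in Appendix A.

**Theorem 4.1** *$X=x$ is a weak cause of $Y\in Q$ under $u$ iff ($\alpha$) $X(u)=x$ and $Y(u)\in Q$, and ($\beta$) there is a chain of links*
$$(B_0,Q_0)\Rightarrow\cdots\Rightarrow(B_r,Q_r)=(Y,Q),\qquad r\ge0,$$
*whose first target is initial.*

Intuitively, B1 ensures that the interventions chosen for different links never conflict. Condition B2 ensures that, in a minimal witness, the inputs to a block vary independently under resets, so that all but one of them can be fixed.

There are at most $2^d|V|$ targets, and each local test can be decided by dynamic programming within its block. This gives our main theorem, proved in Appendix B.

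**Theorem 4.2** *Given $M$, $u$, $X=x$, and $\phi$, with block width $k$, deciding whether $X=x$ is a weak (resp., an actual) cause of $\phi$ under $u$ takes time*
$$2^{d^{O(k+1)}}\,n^{O(1)}.$$
*No decomposition is required in the input, and $X$ may have any size and position.*

By Proposition 3.2 and Example 1.1, this theorem, applied to the reduced model, strictly extends [5, Theorem 5.2].

### 4.2 EXPLANATIONS

A decomposition of width $l$ forces $|X|\le l$. The next result therefore extends [5, Theorems 5.3 and 5.4].

**Theorem 4.3** *For block width $k$, deciding whether $X=x$ is an explanation, a partial explanation, or an $\alpha$-partial explanation, and computing its explanatory power, take time $2^{|X|}\,2^{d^{O(k+1)}}n^{O(1)}$. This is polynomial when $d$ and $k$ are bounded and $|X|=O(\log n)$.*

**Proof.** Apply Theorem 4.2 to every $X'\subseteq X$ and $u\in\mathcal C$. The answers decide EX2 and EX3, while EX1 and EX4 are checked by evaluation.

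Let $\mathcal C'$ consist of the contexts in which $X(u)\ne x$ or $X=x$ is a weak cause. The subsets of $\mathcal C$ satisfying EX2 are exactly the subsets of $\mathcal C'$. Moreover, EX3 and EX4 persist when contexts are added. Hence $\mathcal C^*$ exists iff $X=x$ is an explanation relative to $\mathcal C'$, and then $\mathcal C^*=\mathcal C'$. The explanatory power is obtained by summation. □

## 5 LAYERED CAUSAL GRAPHS

Following [5], $G$ is *layered* if $V$ has a partition $(S^0,\dots,S^m)$ with $S^0=\{Y\}$ and $X\subseteq S^m$ such that each arrow leads from some $S^i$ to $S^{i-1}$. A layered graph has no shortcuts, and this is the only property used in this section.

### 5.1 BINARY MODELS

In a binary model, call an arrow $A\to B$ *pivotal* if, for some values of the other parents of $B$, the function $F_B$ returns $a(B)$ exactly when $A=a(A)$.

**Theorem 5.1** *Let $M$ be binary and without shortcuts, and let $y=Y(u)$.*

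*(a) For $A\ne Y$, the event $A=a(A)$ is an actual cause of $Y=y$ iff there is a path of pivotal arrows from $A$ to $Y$. All actual causes of $Y=y$ can be computed in time $O(n)$.*

*(b) For arbitrary $X$, deciding whether $X=x$ is a weak cause of $Y=y$ takes polynomial time.*

**Proof.** There are no critical pairs, so all blocks are singletons and (b) follows from Theorem 4.2.

For (a), take $X=\{A\}$. Each $B\neq A$ has the single target $(B,\{a(B)\})$, which is initial iff $A\to B$ is a pivotal arrow. A link from $C$ to $B$ is a pivotal arrow $C\to B$, with the proviso that $A$ keeps its actual value if it is a parent of $B$. On a path starting at $A$, only the second variable has $A$ as a parent, so the proviso is vacuous. Theorem 4.1 gives the equivalence.

The pivotal arrows are found by comparing table rows that differ in one position. One backward search from $Y$ then finds all causes. □

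Tables are needed in (a) only to recognize pivotal arrows. For threshold equations with polynomially bounded integer weights, this can instead be done by tabulating the attainable sums of the other inputs. Thus all actual causes of the output of a fully connected layered network of such gates are computable in polynomial time.

We also obtain an exact graph condition for transitivity.

**Corollary 5.2** *Actual causation between events of the form $A=t$ is transitive in all binary models with graph $G$, under all contexts, iff $G$ has no shortcut.*

**Proof.** Without shortcuts, concatenate pivotal paths. Conversely, let $C\to E$ be a shortcut for the path $C\to\cdots\to A\to E$. Let the inner variables of this path copy their predecessors, put $E=A\wedge\neg C$, and let all other equations be constantly $0$. Then $C=0$ causes $A=0$, which causes $E=0$. But $C=0$ does not cause $E=0$, since $F_E$ returns $0$ whenever $C=1$. □

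### 5.2 MONOTONE MODELS

A model is *monotone* under $u$ if its domains are linearly ordered and all equations are nondecreasing in each parent. For such models, B2 can be dropped. Define the *shortcut width* like the block width, but using B1 alone. The following result is proved in Appendix B.

**Theorem 5.3** *Let $M$ be monotone under $u$, with shortcut width $k$. Deciding whether $X=x$ is a weak (resp., an actual) cause of $Y\ge y$ takes time $d^{O(k+1)}n^{O(1)}$. In particular, it takes polynomial time on layered graphs, with no bound on the layers or the domains.*

## 6 INTRACTABLE CASES

The results of this section are proved in Appendix C. The first shows that Theorem 5.1 is best possible in the domain size, unless $\mathrm P=\mathrm{NP}$.

**Theorem 6.1** *For single variables $X$ and $Y$, deciding whether $X=x$ is a weak cause of $Y=y$ is $\Sigma_2^P$-complete on layered models with $d=3$ and in-degree at most $5$.*

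The second shows that a single shortcut can destroy tractability.

**Theorem 6.2** *The same problem is NP-complete on binary models of in-degree at most $3$ whose graph becomes layered when one arrow is deleted.*

Without B2, the models of Theorem 6.1 would have block width $0$. Without B1, those of Theorem 6.2 would. So neither condition can be omitted from Theorem 4.2, unless $\mathrm P=\mathrm{NP}$. Under the same assumption, the factor $2^{|X|}$ in Theorem 4.3 cannot be replaced by a polynomial.

**Theorem 6.3** *For unrestricted $|X|$, deciding whether $X=x$ is an explanation of $Y=y$ is coNP-complete on binary layered models of in-degree at most $3$.*

## 7 SUMMARY AND OUTLOOK

We characterized weak causes by chains of tests within blocks. This replaces the width-bounded decomposition of Eiter and Lukasiewicz by a strictly weaker condition on a canonical partition. On layered graphs of unrestricted width, it determines the complexity of actual cause for every fixed domain size: linear time for two values, and $\Sigma_2^P$-complete for three or more.

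Bounded block width is not necessary for tractability, as the monotone case shows. It would be interesting to find the other classes of equations for which B2 can be dropped, and to see whether the later Halpern–Pearl definitions admit a similar decomposition.

## APPENDIX A: PROOF OF THEOREM 4.1

We show that a target has a witness iff it is the end of a chain of links that starts at an initial target.

The evaluation of the model in W1 or L1 is called the *failing run*, and those in W2 or L2 are the *test runs*. A *$Z$-path* has all its variables in $Z$. A witness, or a pair $(Z,w)$ satisfying L1 and L2 for a given $p$, is *minimal* if $|Z|$ is as small as possible.

**Lemma A.1** *In both cases, $B\in Z$. If $Z$ is minimal, each of its members has a $Z$-path to $B$. For a link, each member of a minimal $Z$ is moreover a proper descendant of $A$. The same holds if minimality is taken among the choices with $Z\subseteq[B]$.*

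**Proof.** If $B\notin Z$, it has the same value in all runs, which is impossible. A variable without a $Z$-path to $B$ can be fixed arbitrarily.

For a link, let $Z'$ consist of the members of $Z$ that are not descendants of $A$. They have the same values in the failing run and in all test runs that reset no member of $Z'$. Fixing them at these values preserves L1 and L2. All these operations only shrink $Z$. □

### A.1 FROM CHAINS TO WITNESSES

Let a chain as in ($\beta$) be given. Choose a witness $(Z_0,w_0,\bar x)$ for $(B_0,Q_0)$ that is minimal subject to $Z_0\subseteq[B_0]$. Let $p_0\notin Q_0$ be the value of $B_0$ in its failing run. For $i=1,\dots,r$, choose a minimal pair $(Z_i,w_i)$ for the $i$-th link and the value $p_{i-1}$. Let $p_i\notin Q_i$ be the value of $B_i$ in its failing run.

Let $V_i$ consist of $Z_i$ and all parents of its members. We claim that
$$i<j\ \text{ and }\ C\in V_i\cap V_j\quad\Longrightarrow\quad j=i+1\ \text{ and }\ C=B_i. \tag{1}$$

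By Lemma A.1, there is a path, possibly of length zero, from $C$ through $B_i$ to $B_{j-1}$. All members of $Z_j$ are proper descendants of $B_{j-1}$. Thus $C\notin Z_j$, and $C$ is a parent of some $E\in Z_j$.

If $C\ne B_{j-1}$, then $C\to E$ is a shortcut whose span contains both $B_{j-1}$ and $E$. This gives $[B_{j-1}]=[E]=[B_j]$, contrary to the definition of a link. Hence $C=B_{j-1}$. Since $C\preceq B_i$, we get $i=j-1$, which proves (1).

Put $Z=\bigcup_i Z_i$. By (1), the sets $V_i\setminus(Z_i\cup X\cup\{B_{i-1}\})$, with $B_{-1}$ omitted, are disjoint from one another and from $Z$. Let $w$ agree with $w_i$ on the $i$-th set and be arbitrary elsewhere. Let $\bar x'$ agree with $\bar x$ on $X\cap V_0$ and with $x$ elsewhere. Again by (1), $\bar x'$ agrees with $x$ on $X\cap V_i$ for all $i\ge1$.

Induction on $i$ now shows that $B_i=p_i$ in the failing run of $(Z,w,\bar x')$, and that $B_i\in Q_i$ in all its test runs. So this triple is a witness for $(B_r,Q_r)$.

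### A.2 MINIMAL WITNESSES

Fix a minimal witness $(Z,w,\bar x)$ for a target $(B,Q)$. For $A\in Z$, let $p_A$ be its value in the failing run, and let $R_A$ be the set of its values in the test runs. Since $A$ can be reset, $a(A)\in R_A$.

We say that $A\in Z$ *varies* if $|R_A|>1$. In this case, let $\mathrm{Up}(A)$ be the set of variables, including $A$, that have a path to $A$ consisting entirely of varying variables. Otherwise, put $\mathrm{Up}(A)=\emptyset$.

Each parent of a member of $\mathrm{Up}(A)$ either belongs to $\mathrm{Up}(A)$ or is constant over all test runs. Therefore:
$$\text{The value of $A$ in a test run depends only on }\hat Z\cap\mathrm{Up}(A). \tag{2}$$

Call $A$ *bypassed* if some member of $\mathrm{Up}(A)$ has a $Z$-path to $B$ that avoids $A$.

**Lemma A.2** *Every varying binary variable is bypassed.*

**Proof.** Suppose that $A$ is binary, varies, and is not bypassed. Then $p_A\in D(A)=R_A$. Also $A\ne B$, since $R_B\subseteq Q$. Remove $A$ from $Z$ and fix it at $p_A$. The failing run is unchanged. We show that W2 still holds, which contradicts minimality.

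By (2), there is $J\subseteq\mathrm{Up}(A)$ such that $A=p_A$ in every old test run whose reset set meets $\mathrm{Up}(A)$ in $J$. Given $\hat Z\subseteq Z\setminus\{A\}$, put $J'=(\hat Z\setminus\mathrm{Up}(A))\cup J$. The old test run with reset set $J'$ has $A=p_A$ and $B\in Q$. It thus coincides with the new test run with reset set $J'\setminus\{A\}$.

This last set differs from $\hat Z$ only within $\mathrm{Up}(A)\setminus\{A\}$. No variable there has a path to $B$ within $Z\setminus\{A\}$. So the new test run for $\hat Z$ also has $B\in Q$. □

The next lemma connects minimal witnesses with blocks. Its proof uses post-dominators, a standard notion for flow graphs.

**Lemma A.3** *A bypassed variable lies in the same block as all its children in $Z$.*

**Proof.** For $C\in Z\setminus\{B\}$, let $\delta(C)$ be the $\prec$-first variable other than $C$ that lies on every $Z$-path from $C$ to $B$. Define
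$$\mathrm{Reg}(C)=\{E\mid C\prec E\preceq\delta(C)\text{ and there is a $Z$-path from $C$ to $E$}\}.$$
Every $Z$-path extends to $B$ by Lemma A.1. Hence $\mathrm{Reg}(C)$ consists of the variables other than $C$ on $Z$-paths from $C$ to $\delta(C)$, and it contains all children of $C$ in $Z$. We prove two claims.

*(i) If $C\neq B$ is not binary, then $\mathrm{Reg}(C)$ lies in one block.*

This is trivial if $\mathrm{Reg}(C)=\{\delta(C)\}$. Otherwise, there is a $Z$-path of length at least two from $C$ to $\delta(C)$. If $C\to\delta(C)$ is an arrow, then B1 holds. Suppose it is not. By the choice of $\delta(C)$, no inner variable lies on all $Z$-paths from $C$ to $\delta(C)$. Menger's theorem gives two internally disjoint such paths, so B2 holds. In both cases, $(C,\delta(C))$ is critical and its span contains $\mathrm{Reg}(C)$.

*(ii) If $A$ is bypassed, then $\{A\}\cup\mathrm{Reg}(A)\subseteq\mathrm{Reg}(C)$ for some varying $C\prec A$.*

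Clearly $A\ne B$. Let $C$ be the $\prec$-last member of $\mathrm{Up}(A)$ with a $Z$-path to $B$ avoiding $A$. Then $C\prec A$. That path contains $\delta(C)$, so $\delta(C)$ also has a $Z$-path to $B$ avoiding $A$. By the choice of $C$, it follows that $\delta(C)\notin\mathrm{Up}(A)$.

Take a path from $C$ to $A$ within $\mathrm{Up}(A)$, and extend it by any $Z$-path from $A$ to $B$. The result contains $\delta(C)$, necessarily after $A$. Hence $A\prec\delta(A)\preceq\delta(C)$, which gives (ii).

By induction along $\prec$, the set $\mathrm{Reg}(C)$ lies in one block for every varying $C\ne B$. For non-binary $C$, this is (i). For binary $C$, it follows from Lemma A.2, (ii), and the induction hypothesis. One more application of (ii) proves the lemma. □

### A.3 FROM WITNESSES TO CHAINS

We use induction on $B$ along $\prec$. Let $(B,Q)$ have a witness, and choose a minimal one, with the notation above. Let $Z_0$ be the set of variables with a path to $B$ within $Z\cap[B]$. Let $A_1,\dots,A_m$ be the members of $Z\setminus Z_0$ that have a child in $Z_0$. Abbreviate $R_{A_i}$ and $p_{A_i}$ by $R_i$ and $p_i$.

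No $A_i$ lies in $[B]$, since it would then belong to $Z_0$. By Lemma A.3, no $A_i$ is bypassed. We deduce that
$$Z_0,\ \mathrm{Up}(A_1),\ \dots,\ \mathrm{Up}(A_m)\ \text{ are pairwise disjoint.} \tag{3}$$

Indeed, a member of $Z_0$ has a path to $B$ within $Z_0$. This path avoids $A_i$, so that member is not in $\mathrm{Up}(A_i)$. Next, let $A_i\prec A_j$ and $C\in\mathrm{Up}(A_i)$. There is a $Z$-path from $C$ to $A_i$ that continues within $Z_0$ to $B$. It avoids $A_j$, so $C\notin\mathrm{Up}(A_j)$.

Call a tuple $(t_1,\dots,t_m)\in\prod_iD(A_i)$ *safe* if $B\in Q$ whenever we impose $x$, $w$, and $A_i=t_i$ for all $i$, and reset any subset of $Z_0$. These settings determine all parents of $Z_0$ that lie outside $Z_0$.

By (2) and (3), any tuple in $R_1\times\dots\times R_m$ and any reset set within $Z_0$ occur together in a test run. Thus:
$$\text{Every tuple in }R_1\times\dots\times R_m\text{ is safe.} \tag{4}$$

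If $(p_1,\dots,p_m)$ is safe, fix $Z\setminus Z_0$ at its values in the failing run. This gives a witness with the set $Z_0\subseteq[B]$, so $(B,Q)$ is initial. This covers the case $m=0$.

Otherwise, we use the familiar hybrid argument of changing one coordinate at a time. Let $j$ be the least index for which
$$\{p_1\}\times\dots\times\{p_j\}\times R_{j+1}\times\dots\times R_m$$
contains an unsafe tuple, say $(p_1,\dots,p_j,t_{j+1},\dots,t_m)$. By (4), $j\ge1$. Put
$$P=\{t\in D(A_j)\mid(p_1,\dots,p_{j-1},t,t_{j+1},\dots,t_m)\text{ is safe}\}.$$
Then $R_j\subseteq P$ and $p_j\notin P$. So $(A_j,P)$ is a target, and $(Z,w,\bar x)$ is a witness for it. Since $A_j\prec B$, the induction hypothesis gives a chain ending in $(A_j,P)$.

It remains to check that $(A_j,P)\Rightarrow(B,Q)$. We know that $[A_j]\neq[B]$. Extend $w$ by fixing each $A_i$ with $i\ne j$ as in the definition of $P$, and by fixing the remaining variables of $Z\setminus(Z_0\cup\{A_j\})$ arbitrarily.

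For $p\notin P$, some reset set $J\subseteq Z_0$ gives $B\notin Q$ when $A_j=p$. Fix $J$ at its actual values and use the set $Z_0\setminus J$. Then L1 holds by the choice of $J$, and L2 holds by the definition of $P$. This completes the proof of Theorem 4.1. □

## APPENDIX B: THE ALGORITHMS

**Proof of Theorem 4.2.** Check AC1 and compute the blocks. By Theorems 2.1 and 4.1, it suffices to find all initial targets and links, and then to solve a reachability problem on at most $2^d|V|$ targets. Consider a target $(B,Q)$ with block $K$. A link into it can start only at a variable $A\notin K$ that is a parent of a member of $K$.

Suppose first that $K=\{B\}$. The target is initial iff some row of the table of $F_B$ has its value outside $Q$, and setting the parents in $X$ to $x$ brings the value into $Q$. Conditions L1 and L2 ask for a row that agrees with $x$ and $A=p$, has its value outside $Q$, and yields a value in $Q$ whenever $p$ is replaced by a member of $P$. Both tests take polynomial time.

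Now let $|K|\ge2$, so that $H_K$ has treewidth at most $k$. Give each vertex $C$ of $H_K$ a label $\lambda_C$. The label consists of a bit saying whether $C\in Z$, and a value $b_C\in D(C)$ for the failing run. Let $\Gamma(\lambda)$ be the following constraints:

- $Z\subseteq K\setminus X$ and $b_B\notin Q$.
- $b_C=F_C(b)$ for $C\in Z$.
- When testing a link, $b_A=p$, and $b_C=a(C)$ for $C\in X$.

For a further assignment $q$ to the vertices of $H_K$, let $\Delta(\lambda,q)$ be the following constraints:

- $q_C\in\{a(C),F_C(q)\}$ for $C\in Z$, and $q_C=a(C)$ for $C\in X$.
- When testing a link, $q_A\in P$.
- $q_C=b_C$ for all remaining vertices $C$.
- $q_B\notin Q$.

The solutions of $\Delta$ describe exactly the test runs with $B\notin Q$. So the local test succeeds iff
$$\exists\lambda\,\bigl(\Gamma(\lambda)\wedge\neg\exists q\,\Delta(\lambda,q)\bigr).$$
Each constraint involves only a clique of $H_K$. We evaluate the formula by the usual dynamic program for quantified constraints (cf. [4]), which we describe for completeness.

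A tree decomposition of width at most $5k+4$ can be found in time $2^{O(k)}n$ [2]. Refine it so that the root and leaves have empty bags, and each step introduces a vertex, imposes a constraint, forgets a vertex, or joins two equal bags.

At a node with bag $S$, store all pairs $(\lambda|S,\rho)$ that arise as follows. The labeling $\lambda$ of the vertices in the subtree satisfies the $\Gamma$-constraints imposed there. The set $\rho\subseteq D(S)$ consists of the restrictions of those $q$ that, together with $\lambda$, satisfy the $\Delta$-constraints imposed there.

At a leaf, $\rho$ contains just the empty assignment. Introducing a vertex chooses a label for it and extends $\rho$ by all its values. A $\Gamma$-constraint discards pairs, and a $\Delta$-constraint filters $\rho$. Forgetting a vertex projects both components. A join combines pairs with equal labels and intersects their sets $\rho$. The formula holds iff the root stores a pair with $\rho=\emptyset$.

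Each node stores at most $(2d)^{5k+5}\,2^{d^{5k+5}}$ pairs, which gives the stated bound. □

**Proof of Theorem 5.3.** Use the blocks defined by B1 alone, and allow only targets whose value sets are upward closed. There are at most $d|V|$ such targets. We first check that Theorem 4.1 remains valid.

Section A.1 uses only B1. Section A.3 uses B2 only to establish (4), which we now prove directly. Define $q$ by the values $xw$ outside $Z$ and, in topological order, by
$$q_C=\min\{a(C),F_C(q)\}\qquad(C\in Z). \tag{5}$$
This is a test run, so $q_B\in Q$. By monotonicity and induction, every test run is pointwise at least $q$. In particular, $t_i\ge q_{A_i}$ for all $t_i\in R_i$.

The same induction within $Z_0$ shows that imposing such values $t_i$, with any resets in $Z_0$, gives $B\ge q_B$. As $Q$ is upward closed, (4) follows. Monotonicity also shows that the set $P$ constructed in Section A.3 is upward closed, so the induction there stays within the allowed targets.

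In a local test, it now suffices to check the least test run, given by (5), with $q_A=\min P$ in the case of a link. We include $q_C$ in the label of $C$, and add to $\Gamma$ the equations defining this run and the constraint $q_B\in Q$. The test then asks only whether $\Gamma$ is satisfiable, with at most $2d^2$ labels per vertex. The dynamic program, without the sets $\rho$, takes time $d^{O(k+1)}n^{O(1)}$. Singleton blocks are treated as before. □

## APPENDIX C: THE LOWER BOUNDS

**Proof of Theorem 6.1.** Membership follows from Theorem 2.1. We reduce from the $\Sigma_2^P$-complete problem of deciding $\exists e\,\forall b\,\neg\psi(e,b)$, where $\psi$ is in 3-CNF [11]. After adding unused variables and repeating clauses, both the universal variables $b_\sigma$ and the clauses $c_\sigma$ are indexed by the words $\sigma\in\{0,1\}^h$. We call these words *leaves*.

*Construction.* The model has binary variables $X$ and $E_i$, one $E_i$ for each $e_i$, all with constant equation $0$. It has variables $N_\sigma$ and $C_\sigma$ for all binary words of length at most $h$, and $T_\sigma$ for all leaves. These have domain $\{0,1,2\}$.

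Each three-valued variable has a private binary parent, its *switch*, with constant equation $0$. If the switch is $0$, the variable is $0$. If the switch is $1$, the following equations apply, where $\epsilon$ is the empty word:

- $N_\epsilon=1+X$.
- For $i\in\{0,1\}$, $N_{\sigma i}=1$ if $N_\sigma=i$, and $N_{\sigma i}=2$ otherwise.
- For a leaf, $T_\sigma=2$ if $N_\sigma=2$, and $T_\sigma=1$ otherwise.
- For a leaf, $C_\sigma=2$ if $T_\sigma=2$. Otherwise, $C_\sigma=1$ if $c_\sigma$ has a true literal, and $C_\sigma=0$ if not. Here $b_\tau$ counts as true when $T_\tau=1$, $\neg b_\tau$ counts as true when $T_\tau=0$, and $e_i$ has the value of $E_i$.
- For a non-leaf, $C_\sigma$ is the common value of $C_{\sigma0}$ and $C_{\sigma1}$ if they agree, and $0$ otherwise.

Put $Y=C_\epsilon$. Place each switch one layer before its child, and the $E_i$ in the layer of the $T_\sigma$. The graph is then layered, with in-degree at most $5$. All actual values are $0$. We show that $X=0$ is a weak cause of $Y=0$ iff the formula is true.

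*From the formula to a witness.* Let $\psi(e,\cdot)$ be unsatisfiable. Fix all switches at $1$ and the $E_i$ at $e$. For $X=1$, all three-valued variables equal $2$.

Now let $X=0$, with arbitrary resets. Then $N_\epsilon\neq2$, and $N_\sigma=i\in\{0,1\}$ implies $N_{\sigma i}\neq2$. So some leaf has $N_\sigma\ne2$. It follows that $C_\sigma\ne2$ and $Y\ne2$. If $Y=1$, then every clause has a true literal, which contradicts the choice of $e$. Thus $Y=0$.

*From a witness to the formula.* Take any witness; necessarily $\bar x=1$. The switches and the $E_i$ are constant over all runs. Let $e$ be the values of the $E_i$. Call a three-valued variable *free* if it is not fixed and its switch is $1$. The other three-valued variables are constant over all runs. We show that all three-valued variables are free.

Suppose first that $Y=1$ in the failing run. Consider the test run that resets exactly the free $N_\sigma$ at leaves. Every $T_\sigma$ whose failing value is not $2$ keeps that value. Hence every $C_\sigma$ with failing value $1$ keeps it, first at the leaves and then at shorter words. This gives $Y=1$ in a test run, a contradiction. So $Y=2$ in the failing run.

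Let $V_\sigma$ be the set of three-valued variables whose index has $\sigma$ as a prefix. The *input* of $\sigma$ is the value in $\{1,2\}$ returned by the listed equation for $N_\sigma$. Under the given witness, whether $C_\sigma=2$ depends only on this input and on the resets in $V_\sigma$. Let $I_\sigma$ be the set of inputs for which some such resets give $C_\sigma=2$. By W1 and W2, $I_\epsilon=\{2\}$.

Suppose that $I_\sigma=\{2\}$. Then $N_\sigma$ and $C_\sigma$ are free, and so is $T_\sigma$ if $\sigma$ is a leaf, since otherwise the input would be irrelevant. Let $\sigma$ be a non-leaf.

- On input $1$, the variable $N_\sigma$ can be $0$ or $1$. The children then receive the input pair $(1,2)$ or $(2,1)$, respectively.
- On input $2$, it can be $0$ or $2$. The children then receive $(1,2)$ or $(2,2)$, respectively.

Resets in $V_{\sigma0}$ and $V_{\sigma1}$ can be chosen independently. So $I_{\sigma0}\times I_{\sigma1}$ contains neither $(1,2)$ nor $(2,1)$, but contains $(2,2)$. Thus $I_{\sigma0}=I_{\sigma1}=\{2\}$. By induction, all three-valued variables are free.

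Finally, let $b$ be arbitrary. Set $X=0$, reset all $N_\sigma$ at leaves, and reset the $T_\sigma$ with $b_\sigma=0$. Then $T_\sigma=b_\sigma$ for all leaves, and $Y$ is the truth value of $\psi(e,b)$. By W2, this value is $0$. □

**Proof of Theorem 6.2.** Membership follows from Theorem 2.1. Let $\psi$ be a 3-CNF formula with at least two clauses.

The first layer contains $X$ and the variables of $\psi$, all with constant equation $0$. The second contains $L_\ell=X\wedge\ell$ for each literal $\ell$. The third contains $C_c=\bigvee_{\ell\in c}L_\ell$ for each clause $c$. While the last layer has more than two variables, append a layer that replaces three of them by their conjunction and their disjunction, and copies the others.

Let $A$ and $A'$ be the final two variables. Put $Y=A\vee A'$ if $X=0$, and $Y=A\wedge A'$ if $X=1$. Only the arrow $X\to Y$ violates the layering, and all actual values are $0$.

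If $\psi$ is satisfiable, fix its variables at a satisfying assignment. Then $X=1$ gives $Y=1$, while $X=0$ gives $Y=0$ under all resets. So $X=0$ is a weak cause of $Y=0$.

Conversely, take a witness. Say that a variable *rises* if it is $0$ in the test run without resets and $1$ in the failing run. A rising variable is not fixed. Since $Y$ rises, both $A$ and $A'$ rise. If the conjunction and the disjunction of three variables both rise, then all three rise. Hence every $C_c$ rises, and each clause contains a literal $\ell$ for which $L_\ell$ rises. The values of the variables of $\psi$ in the failing run therefore satisfy $\psi$. □

**Proof of Theorem 6.3.** By Theorem 5.1(b), EX1, EX2, and EX4 can be checked in polynomial time, and a set $X'$ certifies a violation of EX3. This gives membership.

For hardness, let $\psi$ be a CNF formula over $v_1,\dots,v_{m-1}$. Let $\Psi$ have the clauses $c\vee v_m$ for $c\in\psi$, and $\neg v_m\vee v_j$ for $j<m$. The all-true assignment satisfies $\Psi$. It is the only satisfying assignment iff $\psi$ is unsatisfiable.

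Let $\mathcal C$ contain a context $u_c$ for each clause $c$ of $\Psi$, and one further context $u_*$. The first layer consists of $X=\{X_0,\dots,X_m\}$ and a variable $S$. All these variables are $0$ in every context, except that $X_0=1$ under $u_*$.

The second layer has a variable $L_\ell$ for each literal $\ell$. Under $u_c$ with $\ell\in c$, its equation is
$$L_{v_j}=X_j\qquad\text{or}\qquad L_{\neg v_j}=S\wedge(X_0\vee\neg X_j).$$
Under all other contexts, its equation is constantly $0$. A complete binary tree of disjunctions, padded with constants $0$, computes $Y=\bigvee_\ell L_\ell$. Let $x$ be all zero and let $\phi$ be $Y=0$. Then EX1 and EX4 hold.

Let $X_0\in X'\subseteq X$. By Theorem 4.1, $X'=x|X'$ is a weak cause under $u_c$ iff $(L_\ell,\{0\})$ is initial for some $\ell\in c$. For $\ell=v_j$, this holds iff $X_j\in X'$. For $\ell=\neg v_j$, it holds iff $X_j\notin X'$. Indeed, if $X_j\notin X'$, we fix $S=X_j=1$ and flip $X_0$. If $X_j\in X'$, then W2 forces $S=0$, and W1 fails.

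Thus $X'=x|X'$ is a weak cause under $u_c$ iff $c$ is satisfied by the assignment that makes $v_j$ true exactly when $X_j\in X'$. In particular, EX2 holds. For subsets without $X_0$, the context $u_*$ meets the requirement of EX3. For subsets with $X_0$, only the contexts $u_c$ are eligible. So EX3 holds iff $\Psi$ has no second satisfying assignment, that is, iff $\psi$ is unsatisfiable. □
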